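# Nearly Efficient Equilibria in a Discrete-Time Bandit Game with Divisible Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers $n$ agents who explore a common risky arm in discrete time. Effort is perfectly divisible, and allocations and news are public. We obtain three results for conclusive news. First, at priors where nobody would explore alone, exploration is possible in equilibrium exactly above the cutoff of a cooperative team of size $1+\delta(n-1)$, where $\delta$ is the discount factor. Second, for short periods of length $\Delta$, a pure-strategy equilibrium comes within $O(\Delta^{3/2})$ of the first best, uniformly in the prior, and this uniform rate is sharp. Third, if the good risky arm already out-earns the safe arm in expectation before a breakthrough, as in Keller, Rady, and Cripps (2005), this equilibrium can be taken to be symmetric and Markov perfect. For inconclusive Poisson news, equilibria with a public lottery approach the first best however informative the news is.

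Keywords: strategic experimentation; free-riding; Markov perfect equilibrium; gradualism; discrete time.

## 1 Introduction

This paper asks whether self-interested agents can explore a risky arm efficiently without contracts. In every period, each of $n$ agents divides a unit of time between a safe arm and a risky arm of unknown type. A breakthrough by anyone proves the risky arm good and benefits everyone. Each agent would therefore like the others to do the exploring.

The known answers are negative. In continuous time, the unique symmetric Markov equilibrium of Keller, Rady, and Cripps (2005) never takes the belief below the single-agent cutoff. Thus the encouragement effect of Bolton and Harris (1999) is absent. Their asymmetric equilibria with infinitely many switches gather nearly the efficient amount of information, but too slowly. In discrete time with binary actions, no equilibrium explores below the single-agent cutoff (Heidhues, Rady, and Strack 2015; see also Renault, Solan, and Vieille 2025).

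The closest work is Hörner, Klein, and Rady (2022, Theorem 1), who find the best equilibrium payoff with binary actions as periods shrink. Dropping the Markov restriction restores efficiency when there is Brownian learning. With pure Poisson learning, it does so only if good news at the efficient cutoff leaves the belief weakly below the single-agent cutoff. With conclusive news it never does. Remedies for that case have used transfers (Cvitanić and Georgiadis 2016; Wu 2024) or private payoffs (Heidhues, Rady, and Strack 2015).

Our starting point is the finding of Hu and Zou (2024) that a single agent with a divisible allocation never stops exploring. In a game, the absence of a last experiment removes the point from which cooperation unravels. The abstract of their team study (Hu and Zou 2025) reports a single, inefficient equilibrium and proposes a profit-sharing contract. We show that subgame-perfect equilibria with observed allocations can do much better.

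Proposition 1 gives the exact cutoff for every discount factor. Proposition 2 shows that the loss from strategic behavior, in the best equilibrium and at the worst prior, is of exact order $\Delta^{3/2}$. Our main result is Proposition 3: with the payoffs and the action set of Keller, Rady, and Cripps, *symmetric, pure-strategy Markov perfect equilibria converge to the first best as periods shrink*. So neither conclusive news nor the Markov restriction forces inefficiency. Proposition 4 shows that divisibility also removes the inefficiency that Hörner, Klein, and Rady find for inconclusive Poisson news. Propositions 1 and 2 cover the payoffs of Hu and Zou (2024), but Proposition 3 does not.

The method draws on dynamic contribution games. That ever smaller contributions can sustain cooperation is due to Marx and Matthews (2000) and Lockwood and Thomas (2002); see also Matthews (2013). Proposition 1 is a bandit counterpart of their arguments. Markov equilibria of such games are studied by Battaglini, Nunnari, and Palfrey (2014), and our "ladders" adapt the contribution goals of Marx and Matthews. The new device is to use goals on two scales. Equilibrium play leaps from one milestone to the next, while a shortfall lands the team on a slow ladder between them.

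## 2 The Model

There are $n\ge2$ agents and periods $t=0,1,\dots$, with discount factor $\delta\in(0,1)$. The agents simultaneously choose allocations $a_{it}\in[0,1]$ to the risky arm, and these are then observed. The safe arm pays agent $i$ the amount $(1-a_{it})\ell$, where $\ell>0$. Put $L=\ell/(1-\delta)$.

The risky arm is good with prior probability $\pi_0\in(0,1)$. A bad arm yields nothing. A good arm produces a public breakthrough in period $t$ with probability $1-\exp(-\lambda\sum_i a_{it})$. The game then ends, and each agent has present value $G=\gamma L$ from the next period on, where $\gamma>1$.

We also allow the breakthrough to carry lump sums. Given a good arm, agent $i$ expects $a_{it}\rho\ell$ from them in period $t$, where $\rho\in[0,\gamma]$. The case $\rho=0$ gives the payoffs of Hu and Zou (2024). The case $\rho=\gamma$ is the game of Keller, Rady, and Cripps (2005) with allocations held fixed within periods.

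For real $N\ge1$, define
$$\pi(N)=\frac1{\rho+NK},\qquad K=\frac{\delta\lambda(\gamma-1)}{1-\delta},\qquad m=1+\delta(n-1).$$

**Assumption 1** $K+\rho>1$.

We maintain this assumption throughout Sections 3–6. It says that the single-agent cutoff $\pi^S=\pi(1)$ is below one. The efficient cutoff is $\pi^E=\pi(n)$, and we put $\pi^*=\pi(m)$.

"Equilibrium" means subgame-perfect equilibrium unless Nash equilibrium is specified. An equilibrium is *strongly symmetric* if all agents act alike after every history. It is *Markov perfect* if actions depend only on the current belief.

## 3 Simplifying the Game

Use the state $x=\ln\frac{1-\pi}{\pi}$, and let $x^S<x^*<x^E$ correspond to $\pi^S>\pi^*>\pi^E$. Call $u_{it}=\lambda a_{it}$ the effort of agent $i$. Without a breakthrough, Bayes' rule moves the state up by the step $d_t=\sum_i u_{it}$. Define
$$B(x)=-Ke^{-x},\qquad b(x)=B'(x),\qquad c(x)=1+(1-\rho)e^{-x}.$$
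Then
$$b(x)-c(x)=e^{x^S-x}-1,\quad mb(x)-c(x)=e^{x^*-x}-1,\quad nb(x)-c(x)=e^{x^E-x}-1.\tag{1}$$

Following Hu and Zou (2024, Lemma 1), we evaluate payoffs with unconditional probabilities.

**Lemma 1 (Transformation)** *Agent $i$'s payoff is $L+\frac{\ell}{\lambda}\frac{W_i}{1+e^{-x_0}}$, where*
$$W_i=E\sum_{t\ge0}\delta^t\big[B(x_{t+1})-B(x_t)-c(x_t)u_{it}\big]$$
*and the expectation is over play in the absence of a breakthrough.*

**Proof.** Fix such a play. Period $t$ is reached with a bad arm with probability $1-\pi_0$, and with a good arm with probability $(1-\pi_0)e^{-x_t}$. The expected net cost of $a_{it}$ is therefore $(1-\pi_0)\ell c(x_t)a_{it}$. A breakthrough in period $t$ has probability $(1-\pi_0)(e^{-x_t}-e^{-x_{t+1}})$ and is worth $\delta(G-L)=K\ell/\lambda$. Sum over $t$. ■

From now on we measure payoffs by $W_i$. An equally shared step from $x$ to $y$ gives each agent the flow
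$$w(x,y)=B(y)-B(x)-c(x)(y-x)/n.$$
The *gradual rule* takes the equally shared step
$$d(x)=\min\Big\{n\lambda,\ \frac{\kappa h^2}{(1+h)^2}\Big\},\qquad h=(x^*-x)^+,\qquad \kappa=\frac12\min\Big\{1,\frac{e^{x^*}}{mK}\Big\}.$$
Its value $\bar W(x)$ is continuous, and it vanishes for $x\ge x^*$.

**Lemma 2** *Along the gradual path from $x_0<x^*$, steps and flows are positive, steps are nonincreasing, and $t(x^*-x_t)\to1/\kappa$. Moreover,*
$$[c(x_t)-b(x_{t+1})]\,d_t/n\le\delta\bar W(x_{t+1}).\tag{2}$$

**Proof.** Since $0<d_t\le h_t/8$, the gap $h_t$ stays positive and decreases. Its limit is zero, the only fixed point of the rule. The steps are nonincreasing because $d$ is nondecreasing in $h$. Finally, $1/h_{t+1}-1/h_t\to\kappa$, which gives the rate.

Write $b_t=b(x_t)$ and $c_t=c(x_t)$. The choice of $\kappa$ gives $2m\kappa b_t\le e^{h_t}$, so
$$2mb_td_t(1+1/h_t)\le e^{h_t}\frac{h_t}{1+h_t}\le e^{h_t}-1=mb_t-c_t.\tag{3}$$
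As $b_{t+1}\ge b_t(1-d_t)$, it follows that $mb_{t+1}>c_t$. Hence the flows are positive.

The ratio $d/h^2$ is nonincreasing in $h$, so $d_{t+1}/d_t\ge1-2d_t/h_t$. Also $b_{t+2}\ge b_t(1-2d_t)$. By (3),
$$(m-1)b_{t+2}\frac{d_{t+1}}{d_t}+b_{t+1}-c_t\ \ge\ mb_t-c_t-2mb_td_t(1+1/h_t)\ \ge\ 0.$$
Put $p_t=(c_t-b_{t+1})d_t$. Since $m-1=\delta(n-1)$, we obtain
$$p_t\le\delta(n-1)b_{t+2}d_{t+1}\le\delta\,[\,nw(x_{t+1},x_{t+2})+p_{t+1}].$$
Iterating proves (2). ■

In words, an agent's net cost today is covered by the discounted value of what the others will supply tomorrow.

## 4 The Equilibrium Cutoff

**Proposition 1** *(i) If $\pi_0\le\pi^*$, nobody explores in any Nash equilibrium, even with mixed strategies and public lotteries.*

*(ii) If $\pi^*<\pi_0\le\pi^S$, the gradual path is the outcome of a pure, strongly symmetric equilibrium. Without a breakthrough, the belief converges to $\pi^*$.*

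*(iii) If $\pi_0\le\pi^S$, then on any deterministic Nash equilibrium path with some exploration, exploration never ends without a breakthrough, and the belief stays above $\pi^*$.*

**Proof.** (i) By (1), $c\ge mb>0$ at every reachable state. Let
$$C_t=E[c(x_t)d_t],\qquad R_t=E[B(x_{t+1})-B(x_t)]\le C_t/m.$$
Suppose agent $i$ quits for good in period $t$. The others' period-$t$ efforts are unaffected, so she gains at least $[c(x_t)-b(x_t)]u_{it}$ in that period. Her later flows are nonnegative. No agent profits from this deviation, and summing over agents gives
$$(1-1/m)\,C_t\le\sum_{s>t}\delta^{s-t}(nR_s-C_s).\tag{4}$$
Since $\sum_sR_s\le b(x_0)$, (4) implies $C_t\to0$. Substituting $R_s\le C_s/m$ and $n-m=(1-\delta)(n-1)$ into (4) gives
$$C_t\le(1-\delta)\sum_{s>t}\delta^{s-t-1}C_s.$$
If some $C_t$ were positive, this would fail at the last date at which $C_t$ is maximal.

(ii) For $x\ge x^S$ we have $b\le c$, so permanent idleness is an equilibrium. Let any deviation trigger it. The best deviation is then zero effort. Its current gain is at most the left side of (2), and it forfeits the right side.

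(iii) In a last period of exploration, an agent with positive effort would gain strictly by quitting, because $b\le c$ and $B$ is strictly concave. If the belief reached $\pi^*$ or less, there would be a last such period by (i). ■

For $\rho=0$, the three cutoffs are $\pi^S$, $\pi^S/(1+\delta(n-1))$, and $\pi^S/n$. Each colleague counts with weight $\delta$ because she can reciprocate only one period later.

## 5 Efficiency with Short Periods

Let $\delta=e^{-r\Delta}$, $\lambda=\mu\Delta$, and $\ell=(1-\delta)L$, with $n,r,\mu,\gamma,\rho,L$ fixed. Then $K=K_0+O(\Delta)$, where $K_0=\mu(\gamma-1)/r$.

**Assumption 2** $K_0+\rho>1$.

This holds automatically if $\rho\ge1$. In Sections 5 and 6, $\Delta$ is small, and all constants and order symbols depend only on the fixed parameters. Note that $x^E-x^*=O(\Delta)$, while $x^*-x^S$, $\kappa$, and $\ell/\lambda$ have positive limits.

Let $W^E(x)$ be the first-best value, that is, the maximum of $\sum_t\delta^tw(x_t,x_{t+1})$ over steps in $[0,n\lambda]$. Let $W^S$ be the single-agent value. The continuous-time value of a cooperative team of size $N$ is
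$$I_N(x)=\int_x^\infty e^{-r(\xi-x)/(N\mu)}\big[K_0e^{-\xi}-c(\xi)/N\big]^+d\xi .$$
Both $I_N$ and $I_N'$ are $O(1+e^{-x})$.

**Lemma 3** *Under Assumption 2, uniformly in $x$:*

*(i) $0\le W^E-\bar W=O(\Delta^{3/2})$.*

*(ii) $W^E-I_n$ and $W^S-I_1$ are $O(\Delta(1+e^{-x}))$.*

**Proof.** Let $\sigma=b-c/n$. By (1), it is decreasing and vanishes at $x^E$. Since $w(x,y)<\sigma(x)(y-x)$ for $y>x$, the planner stops once $x_t\ge x^E$. Hence
$$W^E(x)\le\sigma(x)(x^E-x+n\lambda)\qquad\text{for }x\le x^E.\tag{5}$$

We claim that, for a large constant $C$, the planner takes full steps whenever $x_t\le x^E-C\sqrt\Delta$. Write $z_s=e^{-x_s}$ and $z^E=e^{-x^E}$. Differentiate the payoff from period $t$ with respect to $d_t$, holding later steps fixed. The derivative is
$$b(x_{t+1})-\frac{c(x_t)}n-\sum_{s>t}\delta^{s-t}\Big[K(z_s-z_{s+1})-\frac{1-\rho}{n}z_sd_s\Big].$$
Use $z_sd_s=(z_s-z_{s+1})(1+O(\Delta))$ and sum by parts. The derivative becomes
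$$\frac{1-\delta}{nz^E}\sum_{s>t}\delta^{s-t-1}(z_s-z^E)+O(\Delta z_t).$$
Put $g=\min\{1,x^E-x_t\}$. We always have $z_s-z^E\ge-O(\Delta)$. For $s-t\le g/(2n\lambda)$ we have $z_s-z^E\ge z_tg/6$, and these dates carry discount weight of order $g$. So the derivative is at least $z_t(\eta g^2-O(\Delta))$ for a constant $\eta>0$. This is positive when $C$ is large, proving the claim.

(i) Let $Z(x)=\int_x^\infty\sigma^+$. For $y\ge x\ge x^E-1$ we have $w(x,y)=\int_x^y\sigma+O((y-x)^2)$. Every path from $x_0\ge x^E-1$ therefore satisfies
$$\sum_t\delta^tw(x_t,x_{t+1})\le Z(x_0)-(1-\delta)\sum_{t\ge1}\delta^{t-1}Z(x_t)+O\Big(\sum_{t:\,x_t<x^E}d_t^2\Big),\tag{6}$$
with equality if the path stays below $x^E$.

Enlarge $C$ so that the gradual rule also takes full steps when $x\le x^E-C\sqrt\Delta$. The two paths agree until they leave that region, so it suffices to treat $x^E-C\sqrt\Delta<x_0<x^E$. On both paths the last term of (6) is $O(\Delta^{3/2})$. On the gradual path $h_t=O(\sqrt\Delta)$, so $h_t^2=O(d_t)$ and $Z(x_t)=O(d_t+\Delta^2)$. Since $\sum_t d_t=O(\sqrt\Delta)$, the middle term of (6) is also $O(\Delta^{3/2})$ on that path. This proves (i).

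(ii) During full steps, $\delta^t=e^{-r(x_t-x_0)/(n\mu)}$. The planner's payoff over this stretch is thus a Riemann sum for the corresponding part of $I_n(x_0)$, with error $O(\Delta e^{-x_0})$. The remainder of the payoff is $O(\Delta)$ by (5), and so is the remainder of the integral. The claim and this argument also apply with $n=1$. ■

**Proposition 2** *Suppose Assumption 2 holds. There are constants $C,\eta>0$ such that, for all small $\Delta$:*

*(i) At every prior, the gradual path is the outcome of a pure, strongly symmetric equilibrium. Its payoff is within $C\Delta^{3/2}$ of the first best.*

*(ii) At some prior, depending on $\Delta$, the average payoff in every Nash equilibrium, pure or mixed, is at least $\eta\Delta^{3/2}$ below the first best.*

**Proof.** (i) The payoff bound is Lemma 3(i). Priors $\pi_0\le\pi^*$ are trivial. For $\rho>1$, the equilibrium is supplied by Proposition 3, whose proof does not use this one. So let $\rho\le1$.

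Now $c>0$, so $(I_n-I_1)/(1+e^{-x})$ is positive wherever $I_n$ is. It also has a positive limit as $x\to-\infty$, because
$$e^xI_N(x)\to\frac{K_0-(1-\rho)/N}{1+r/(N\mu)},$$
which increases strictly in $N$. By Lemma 3, there is a constant $\eta_1>0$ with
$$\bar W(x)-W^S(x)\ge\eta_1(1+e^{-x})\qquad\text{for all }x\le x^S.\tag{7}$$

We construct from each state $x$ a punishment path worth exactly $W^S(x)$. For $x\ge x^S$, it is permanent idleness. For $x<x^S$, consider the paths that idle for $T$ periods, take one shared step $d\in[0,d(x)]$, and then follow the gradual rule. As $d$ varies, their value moves continuously from $\delta^{T+1}\bar W(x)$ to $\delta^T\bar W(x)$. Since $0<W^S(x)<\bar W(x)$, some pair $(T,d)$ gives $W^S(x)$.

As in Abreu (1988), let any deviation start the punishment path from the new state. We check one-period deviations.

- When the others are idle, the single-agent Bellman equation bounds the deviation payoff by $W^S(x)$. Conforming gives at least that much.
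- When a step is prescribed at $x<x^S$, Lemma 3 shows that conforming gives $\bar W(x)$ and deviating gives $W^S(x)$, each up to $O(\Delta(1+e^{-x}))$. So (7) applies.
- When a step is prescribed at $x\ge x^S$, Proposition 1(ii) applies.

(ii) Take $x_0=x^E-g$ with $g=\varepsilon\sqrt\Delta$, where $\varepsilon\le n\mu$ is chosen below. The constants that follow do not depend on $\varepsilon$. The planner can use $d_t=\sqrt\Delta\,(x^E-x_t)$, so (6) gives
$$W^E(x_0)\ge Z(x_0)-O(\varepsilon^2\Delta^{3/2}).$$

In a Nash equilibrium, continuation payoffs are almost surely nonnegative, since an agent can quit. By (5) their sum is $O(g^2)$, so each is $O(g^2)$. An agent can also quit upon seeing her own realized choice, before carrying it out. Hence $[c(x_t)-b(x_t)]u_{it}=O(g^2)$ almost surely. As $c-b$ is bounded away from zero here, $d_t\le C_1g^2$ for a constant $C_1$.

The last term of (6) is therefore $O(g^3)$. Moreover, for $t\le1/(2C_1g)$ we have $x_t\le x^E-g/2$, so $Z(x_t)\ge g^2/(8n)$. On these dates $\delta^t\ge1/2$ for small $\Delta$. Thus the average equilibrium payoff is at most
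$$Z(x_0)-\big(\eta_2\varepsilon-O(\varepsilon^3)\big)\Delta^{3/2}$$
for a constant $\eta_2>0$. Choosing $\varepsilon$ small completes the proof. ■

## 6 Markov Perfect Equilibrium

The punishments used so far remember that someone deviated. The next result dispenses with all memory beyond the belief.

**Proposition 3** *Suppose $1<\rho\le\gamma$. There is a constant $C$ such that, for all small $\Delta$ and every $\pi_0\in(\pi^*,1)$, the gradual path from $\pi_0$ is the outcome of a symmetric, pure-strategy Markov perfect equilibrium. The payoff of this equilibrium is within $C\Delta^{3/2}$ of the first best at $\pi_0$, and within $C\Delta$ of the first best at every belief in $(0,1)$.*

**Proof.** A symmetric Markov profile assigns to each state a *target* $y(x)\in[x,x+n\lambda]$, and each agent supplies $(y(x)-x)/n$. Let $W$ be its value and $\Phi=B+\delta W$. By the one-period deviation principle, the profile is an equilibrium if, for every $x$, the target maximizes $\Phi(y)-c(x)y$ over the states that one agent can induce:
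$$y\in x+\tfrac{n-1}{n}\,(y(x)-x)+[0,\lambda].\tag{8}$$
The recursion $W(x)=w(x,y(x))+\delta W(y(x))$ can be written as
$$\Phi(y(x))-\Phi(x)=c(x)(y(x)-x)/n+(1-\delta)W(x).\tag{9}$$

By continuity of $d$, the gradual path extends backward to *milestones* $(x_k)_{k\in\mathbb Z}$ with $x_{k+1}=x_k+d(x_k)$. The *blocks* $[x_k,x_{k+1})$ partition $(-\infty,x^*)$. Set $y(x_k)=x_{k+1}$, so that $W(x_k)=\bar W(x_k)>0$. For $x\ge x^*$, set $y(x)=x$. No deviation pays at these states, since $\Phi=B$ and $b\le c$ there.

Because $\rho>1$, the function $c$ is increasing and below one. It vanishes at $\ln(\rho-1)$, where $c'=1$, and $c'\le1$ beyond that point. Write $c_k=c(x_k)$, and let $k_0$ be the first index with $c_k\ge\Delta^{2/3}$. Uniformly in $k\ge k_0$,
$$\Delta=o(c_k),\qquad c(x)=c_k(1+o(1))\quad\text{on }[x_k,x_k+3n\lambda].\tag{10}$$
The function $b$ is bounded on this range.

*Step 1: A ladder in each block $k\ge k_0$.* Start from $s_0=x_{k+1}$. Given $s_j>x_k$ with $W(s_j)>0$, define
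$$\psi_j(x)=(1-\delta)\big[w(x,s_j)+\delta W(s_j)\big]-\big[c_k-c(x)/n\big](s_j-x).$$
This function is continuous and positive at $s_j$. Let $s_{j+1}$ be its largest zero in $(x_k,s_j)$, or $x_k$ if there is none. Set $y(x)=s_j$ on $[s_{j+1},s_j)\setminus\{x_k\}$, and call these states *active*.

If $s_{j+1}=x_k$, stop. Otherwise call $s_{j+1}$ a *rung* and continue. This is possible because $\psi_j(s_{j+1})=0$ and (10) give $W(s_{j+1})>0$. If there are infinitely many rungs, they decrease to some $s_\infty\ge x_k$. In that case set $y(x)=x$ on $(x_k,s_\infty]$ and call these states *idle*. Their value is zero.

Let $F_k(y)=\Phi(y)-c_ky$. For an active $x$ with target $s_j$, (9) gives $F_k(s_j)-F_k(x)=\psi_j(x)\ge0$. Therefore
$$F_k(x)\le F_k(x_{k+1})\text{ at active states of block }k,\text{ with equality at rungs.}\tag{11}$$

Suppose the block has idle states. The gaps between rungs tend to zero, so $\psi_j(s_{j+1})=0$ forces $W(s_j)\to0$. Hence $F_k(s_\infty)=F_k(x_{k+1})$, which implies $\delta\bar W(x_{k+1})\le n\lambda$. By Lemma 3, $\bar W$ is bounded away from zero on $[x_{k_0},x^S+3n\lambda]$. It follows that
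$$x_k>x^S+2n\lambda,\text{ and on }(x_k,s_\infty]\text{ the function }F_k\text{ decreases to }F_k(x_{k+1}).\tag{12}$$
The second assertion uses $F_k'=b-c_k<0$ on that interval.

*Step 2: Overshooting a milestone does not pay.* We show that, for $k\ge k_0$,
$$F_k(y)\le F_k(x_{k+1})\qquad\text{for }y\in[x_{k+1},x_{k+1}+\lambda].\tag{13}$$
It suffices to prove
$$\Phi(y)-\Phi(x_l)\le c_k(y-x_l)\quad\text{for }l>k,\ \ y\in(x_l,x_{l+1}],\ \ y\le x_{k+1}+\lambda.\tag{14}$$
Adding these inequalities gives (13) for $y<x^*$. If $x^*\le x_{k+1}+\lambda$, then (13) extends to $y\ge x^*$, because $\Phi(x_l)\to\Phi(x^*)$ and $\Phi'=b<c_k$ beyond $x^*$.

There are three cases in (14).

(a) *$y$ is idle.* Applying (12) to block $l$ gives $x_k>x^S$. Thus
$$\Phi(y)-\Phi(x_l)\le B(y)-B(x_l)\le c_k(y-x_l).$$

(b) *$y=x_{l+1}$.* Then $d(x_l)\le\lambda<n\lambda$, so $x^E-x_l=O(\sqrt\Delta)$. Every flow from $x_l$ onward is at most $\sigma(x_l)d(x_l)$. Hence $(1-\delta)W(x_l)=O(\sqrt\Delta)\,d(x_l)$. Since $c_k$ is bounded away from zero here, (9) and (10) give (14).

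(c) *$y$ is active.* Let $s_1$ refer to the ladder in block $l$, and put
$$\varphi(x)=B(x)+\delta\big[w(x,x_{l+1})+\delta W(x_{l+1})\big].$$
Then $\Phi=\varphi$ at $x_l$ and on $[s_1,x_{l+1})$. By (10), throughout block $l$,
$$\varphi'(x)=(1-\delta)b(x)+\frac{\delta}{n}\big[c(x)-c'(x)(x_{l+1}-x)\big]=c_k\Big(\frac1n+o(1)\Big)\le c_k.$$
Let $\hat y=\max\{y,s_1\}$. By (11), $F_l(y)\le F_l(\hat y)$. As $c_l\ge c_k$,
$$\Phi(y)-\Phi(x_l)\le c_k(\hat y-x_l)-c_l(\hat y-y)\le c_k(y-x_l).$$

*Step 3: Incentives in blocks $k\ge k_0$.* Let $x$ lie in block $k$, and let $y$ satisfy (8).

Suppose first that $y>y(x)$. Then (11)–(13) give $F_k(y)\le F_k(y(x))$. Since $c(x)\ge c_k$, the deviation does not pay.

Suppose next that $y<y(x)$ and $x=x_k$. The state $y$ lies inside the block. If it is active, (11) applies. If it is idle, then $c_k>b(x_{k+1})$ by (12), and (2) gives
$$F_k(y)-F_k(x_{k+1})\le[c_k-b(x_{k+1})]\,d(x_k)/n-\delta\bar W(x_{k+1})\le0.$$

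Finally, suppose that $x$ is active with target $s$, and $y<s$. Then $y$ also has target $s$, and $s-x\ge n(s-y)$. We have $W(y)-W(x)=O(s-x)$. Combining this with $\psi_j(x)\ge0$ and (10),
$$(1-\delta)W(y)\ge\big(1-\tfrac1n-o(1)\big)c_k(s-x)\ge(n-1-o(1))\,c_k(s-y).$$
Since $n-1+1/n\ge3/2$, (9) now gives
$$\Phi(s)-\Phi(y)\ge\big(n-1+\tfrac1n-o(1)\big)c_k(s-y)\ge c(x)(s-y).$$
No downward deviation is possible at an idle state.

*Step 4: The blocks $k<k_0$.* These blocks and block $k_0$ have length $n\lambda$. Define
$$J_k=\inf_{x\in[x_k,x_{k+1})}\big[\Phi(x_{k+1})-\Phi(x)\big].$$
In block $k_0$, Lemma 3 shows that the first term of $\psi_0$ is at least $\eta\Delta$ for a constant $\eta>0$. The second term is $O(\Delta^{5/3})$. So this block has no rungs, and all its states target $x_{k_0+1}$. Thus $\Phi$ is continuous on it, and $J_{k_0}\ge\eta\Delta$ by (9).

We proceed backward. Suppose $\Phi$ is upper semicontinuous on block $k+1$. For $x$ in block $k$, let $Y(x)$ be the set of $y\in[x_{k+1},x+n\lambda]$ such that
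$$\Phi(y)-c(x)y\ge\Phi(y')-c(x)y'\qquad\text{for all }y'\in[x_{k+1},x+n\lambda).\tag{15}$$
This set is nonempty by upper semicontinuity. The correspondence $Y$ has a closed graph over the block, because the interval in (15) is open on the right.

Let $y(x)$ be the largest maximizer of $\Phi(y)-c(x)y/n$ on $Y(x)$. This agrees with $y(x_k)=x_{k+1}$. The value
$$W(x)=\max_{y\in Y(x)}\big[\Phi(y)-B(x)-c(x)(y-x)/n\big]$$
is upper semicontinuous on block $k$, so the induction continues.

By (15), no deviation into $[x_{k+1},x+n\lambda)$ pays. The point $x+n\lambda$ satisfies (8) only when it is the target. A deviation to a state below $x_{k+1}$ is no better than the state $x_{k+1}$, and hence does not pay, provided that
$$J_k\ge n\lambda\,c_{k+1}^+.\tag{16}$$

To prove (16), subtract the recursions at $x_{k+1}$ and at $x$:
$$\begin{aligned}\Phi(x_{k+1})-\Phi(x)={}&\delta\lambda(\gamma-\rho)\big(e^{-x}-e^{-x_{k+1}}\big)+\delta\big[\Phi(x_{k+2})-\Phi(y(x))\big]\\&-\delta c(x)\big[\lambda-(y(x)-x)/n\big].\end{aligned}$$
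As $\rho\le\gamma$, this gives $J_k\ge\delta(J_{k+1}-\lambda c_{k+1}^+)$.

Only $O(\Delta^{-1/3})$ indices $k<k_0$ have $c_{k+1}>0$, and for each of them $c_{k+1}=O(\Delta^{2/3})$. For these indices,
$$J_k\ge(1-o(1))\eta\Delta-O(\Delta^{4/3})\ge n\lambda c_{k+1}.$$
For all earlier indices, $J_k\ge\delta J_{k+1}\ge0$. This proves (16).

From every state, play either idles forever or reaches a milestone in finitely many periods. The function $W$ constructed above is therefore the value of the profile, and the profile is an equilibrium.

*Step 5: Payoffs.* The bound at $\pi_0$, and at states $x\ge x^*$, is Lemma 3(i). For $x$ in any block $k$, (11), (12), and (15) give $\Phi(y(x))\ge\Phi(x_{k+1})-n\lambda|c(x)|$. Hence, by Lemma 3,
$$W(x)\ge\delta\bar W(x_{k+1})-2n\lambda|c(x)|\ge W^E(x)-O(\Delta(1+e^{-x})).$$
Lemma 1 turns this into a uniform loss of $O(\Delta)$. ■

The intuition lies in (11). An agent who shirks at a milestone and leaves the team on a ladder saves effort, but the team must then climb one rung per period. The rungs are spaced so that this delay costs her at least what she saved. Both amounts are $O(\Delta)$, so play remains nearly efficient even after a deviation.

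There is no conflict with the uniqueness result of Keller, Rady, and Cripps. Our strategies vary on a scale that vanishes with $\Delta$, which a fixed continuous-time Markov strategy cannot imitate. The proof uses the fact that $c$ is increasing, and we leave open whether Markov equilibria can approach the first best when $\rho\le1$.

## 7 Inconclusive News

We finally take up the Poisson bandits of Keller and Rady (2010), again with allocations in $[0,1]$ fixed for periods of length $\Delta$. A total allocation $A$ generates a public Poisson number of successes. Its mean is $\mu_1A\Delta$ if the arm is good and $\mu_0A\Delta$ if it is bad, where $\mu_1>\mu_0>0$. An allocation $a$ earns $(1-\delta)a\,g(\pi)$ in excess of the safe return. Here $g$ is affine and increasing, with a zero $q^M\in(0,1)$.

Let $\mu(\pi)=\pi\mu_1+(1-\pi)\mu_0$ and $j(\pi)=\pi\mu_1/\mu(\pi)$, and define
$$\mathcal Af=\big[\mu(\pi)\big(f(j(\pi))-f(\pi)\big)-(\mu_1-\mu_0)\pi(1-\pi)f'(\pi)\big]/r.$$

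We use the following facts from Keller and Rady (2010) and Hörner, Klein, and Rady (2022, Sections 3 and 5). Let $\nu>0$ solve
$$(\mu_1-\mu_0)\nu+\mu_0(\mu_0/\mu_1)^\nu-\mu_0=r/n,$$
and put $v(\pi)=(1-\pi)^{1+\nu}\pi^{-\nu}$. In continuous time, full exploration above a cutoff $q$ has excess value
$$f_q=g-g(q)\,v/v(q)\ \text{ on }(q,1],\qquad f_q=0\ \text{ on }[0,q].$$
It satisfies $f_q=g+n\mathcal Af_q$ on $(q,1)$. The first best is $f_{q^E}$ for a cutoff $q^E<q^M$. It is continuously differentiable and bounds the average payoff in the discrete game. For $q\in(q^E,q^M)$, the function $f_q$ is convex and nondecreasing, with $f_q'(q+)>0$.

**Proposition 4** *Allow a public lottery. For every $\eta>0$ and all sufficiently small $\Delta$, there is a strongly symmetric equilibrium whose payoff is within $\eta$ of the first best at every prior.*

**Proof.** We combine the two-phase scheme of Hörner, Klein, and Rady with gradual cooperation.

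Let $D(\pi)=\mu(\pi)f_{q^E}(j(\pi))/r$. Differentiability at $q^E$ gives $g+nD=0$ there, so $(g+D)(q^E)<0$. The function $g+D$ is continuous and increasing. Hence it is negative on $[0,q'']$ for some $q''\in(q^E,q^M)$.

Fix $q^E<q<q'<q''$, with $q$ so close to $q^E$ that $f=f_q$ is uniformly within $\eta/2$ of $f_{q^E}$. Put $P=f_{q'}$. Then $f>P$ on $(q,1)$, since $f-P$ is a positive multiple of $v$ above $q'$. Let $Q_A$ denote the expectation over next period's belief under total allocation $A$. The Poisson generating function gives $Q_Av=\delta^{-A/n}v$.

*Deviation payoffs.* Suppose the others allocate $A$ in total. For small $\Delta$ and a constant $C_1$,
$$(1-\delta)ag+\delta Q_{A+a}P\le P+C_1A\Delta\qquad\text{on }[0,q^M],\text{ for all }a\in[0,1].\tag{17}$$
On $[0,q'']$, distinguishing zero, one, and several successes gives $Q_{A+a}P\le P+r\Delta(A+a)(D+O(\Delta))$. Then (17) follows from $g+D<0$. On $[q'',q^M]$, the left side of (17) equals
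$$P+r\Delta\big[a(g+\mathcal AP)-P+A\,\mathcal AP\big]+O(\Delta^2).$$
There $g+\mathcal AP=g+(P-g)/n\le P/n$, and $P$ is bounded away from zero. So (17) holds again.

Above $q^M$, the belief cannot fall to $q'$ in one period. Convexity makes $Q_AP$ nondecreasing in $A$. Hence
$$(1-\delta)ag+\delta Q_{n-1+a}P\le(1-\delta)g+\delta Q_nP=P\qquad\text{on }(q^M,1].\tag{18}$$

*Cooperation.* Each agent allocates $\alpha(\pi)=\min\{1,\varepsilon(\pi-q)^+/\Delta\}$. Fix $\varepsilon\in(0,1)$ so small that $C_1n\varepsilon<f'(q+)/2$ and $n(\mu_1-\mu_0)\varepsilon<1$. The second condition ensures that a belief above $q$ stays above $q$.

Let $U$ be the value of this rule. The residual $R=(1-\delta)\alpha g+\delta Q_{n\alpha}f-f$ equals
$$R=-(1-\delta^{1-\alpha})f+\big[1-\delta^{1-\alpha}-(1-\alpha)(1-\delta)\big]g.$$
It vanishes when $\alpha=1$. When $\alpha<1$, we have $f=O(\alpha\Delta)$, and the bracket is $O(\alpha\Delta^2)$. Thus $R=O(\alpha\Delta^2)$, where constants may now depend on $\varepsilon$.

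Next, $E\sum_t\delta^t\alpha(\pi_t)\Delta=O((\pi_0-q)^+)$. Indeed, the sum never exceeds $\Delta/(1-\delta)$, which is bounded. For $\pi_0$ near $q$, the undiscounted sum along the path without successes is $O((\pi_0-q)^+)$, because the belief cannot cross $q$. The probability of ever seeing a success is of the same order. Therefore
$$U(\pi_0)-f(\pi_0)=E\sum_t\delta^tR(\pi_t)=O\big(\Delta(\pi_0-q)^+\big).\tag{19}$$

For small $\Delta$, it follows that $U\ge\frac12f'(q+)(\pi-q)^+$ on $[0,q']$, where $P=0$. It also follows that $\delta U-P$ is positive and bounded away from zero on $[q',q^M]$. Above $q^M$ we have $U-P=\delta Q_n(U-P)$, so $U\ge P$ everywhere.

*Punishment.* Any deviation leads to the punishment phase. Above $q^M$, all agents explore fully and the phase continues. At other beliefs all agents idle. If nobody deviates from idling, cooperation resumes with a probability $\omega$ solving
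$$P=\delta[\omega U+(1-\omega)P].$$
Such an $\omega$ exists because $\delta P\le P\le\delta U$ on $[0,q^M]$. The value of the phase is then $P$.

By (17) with $A=0$ and by (18), no deviation pays during punishment. During cooperation, a deviation yields at most $C_1n\varepsilon(\pi-q)^+$ on $[0,q']$, at most $P+O(\Delta)$ on $[q',q^M]$, and at most $P$ above $q^M$. Each bound is at most $U$. So the profile is an equilibrium, and (19) gives the payoff claim. ■

With binary actions, the gain from shirking near the cutoff stays proportional to a full period's effort, while the value of cooperation becomes small. Divisibility lets the agents shrink the gain along with the value. Large jumps in the belief then cease to be an obstacle.
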